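# Bounds with Guaranteed Accuracy on the Reliability of Multicast under Random Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $N$ random linear combinations of $K$ packets over $\mathbb F_q$ to $L$ users through independent erasure channels. We study the probability $P_L$ that every user decodes, and give two lower bounds that hold for all parameters.

The first bound is strictly larger than that of Tsimbalo, Tassi and Piechocki for every $L\ge3$ and every rate up to capacity, provided that the erasure rates lie in $[\alpha,1-\alpha]$ and $N\ge N_0(q,\alpha)$. The second costs $O(LN^2)$ arithmetic operations and is always within $5(1-P_L)^2$ of $P_L$, whereas the error of the earlier bound can be arbitrarily close to 1. For fixed $q$ and $\delta>0$, a refinement encloses $P_L$ in an interval of length at most $\delta(1-P_L)^2$ in deterministic polynomial time. We also show that the correlation lemma used to derive the earlier bound is false.

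## I. Introduction

A multicast transmission succeeds only if the message reaches every user. Under Random Linear Network Coding (RLNC) [2], a user recovers a message of $K$ packets once its received coding vectors span $\mathbb F_q^K$. All users listen to the same coded packets, so their decoding events are dependent even when their channels are independent. This makes the *probability of successful delivery* $P_L$ hard to evaluate.

Exact expressions are known for one user [3] and for two users [4]. For larger networks, the usual approximation is the product of the single-user probabilities. Tsimbalo, Tassi and Piechocki [1, Theorem 3.1] proposed a lower bound that also accounts for the packets received by *all* users. Later studies treated relay networks [5], the rank of a single sparse matrix [6], and the variance of the error probability of random codes [7]. To our knowledge, the bound of [1] has not been improved for general $L$.

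That bound has three limitations. It ignores packets shared by only some of the users, it has no accuracy guarantee, and its proof relies on a lemma that fails over every finite field (Example 2.1).

For non-systematic RLNC with independent erasures, this paper makes the following contributions.

- We prove a product-form lower bound for arbitrary packet erasure rates (PERs). If $q\ge3$, or if each user decodes with probability at least $1/2$, it exceeds the usual product by a factor exponential in $L$ (Theorem 3.1).
- We show that it is strictly larger than the bound of [1] for all $L\ge3$, all PERs in $[\alpha,1-\alpha]$ and all rates up to capacity, once $N\ge N_0(q,\alpha)$ (Theorem 3.2).
- We give a second lower bound whose error is at most five times the *square* of the outage probability $1-P_L$, for all parameters (Theorem 3.3).
- For fixed $q$, we reduce the constant five to any fixed $\delta>0$ in polynomial time (Theorem 3.4).

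Several tools are borrowed. Jensen's inequality under a change of measure is used as in the logarithmic calculus of Li and Szegedy [12]. The covariance estimate in Lemma 3.2 follows Newman [13]. Fourier analysis of matrix rank goes back to Delsarte [14]. First- and second-moment bounds for avoiding a fixed family of subspaces appear in Gruica and Ravagnani [8]. The inversion formula in Lemma 3.3 is that of Ravagnani [9, Theorem 3.11], and the sign property used there is classical [10].

Section II fixes the model and Section III proves the bounds. Section IV gives explicit examples, and Section V states what remains open.

## II. System Model and Background

Let $1\le K\le N$, and let the coding matrix $\mathbf G$ be uniform on $\mathbb F_q^{K\times N}$. User $j$ receives each packet with probability $p_j=1-\epsilon_j$, independently of everything else. We order the users so that $1>\epsilon_1\ge\dots\ge\epsilon_L\ge0$.

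| Notation | Description |
|---|---|
| $U_j$, $m_j$ | Set of packets received by user $j$, and its size |
| $C$, $\mu$ | The set $\bigcap_jU_j$, and its size |
| $\mathbf G_U$ | Submatrix of $\mathbf G$ with columns in $U$ |
| $A_j$ | The event $\operatorname{rank}\mathbf G_{U_j}=K$ |
| $P(\epsilon_j)$, $P_L$ | $\Pr[A_j]$ and $\Pr[A_1\cap\dots\cap A_L]$ |
| $P_{\rm ind}$ | $\prod_jP(\epsilon_j)$ |
| $T_j(n,m)$ | $\Pr[\mathrm{Bin}(n,p_j)\ge m]$ |
| $M$ | $(q^K-1)/(q-1)$ |

A uniform $K\times m$ matrix has rank $K$ with probability
$$\mathbb P(m,K)=\prod_{i=0}^{K-1}(1-q^{i-m}).$$
We put $\gamma=\mathbb P(N,K)$ and $(n)_a=\prod_{i<a}(q^n-q^i)$, and write ${n\brack a}$ for the Gaussian binomial coefficient. The Möbius function of the subspace lattice equals $\tau_c=(-1)^cq^{c(c-1)/2}$ on a pair of codimension $c$ [10]. We also use the *likelihood ratio criterion*: if the ratio of two probability mass functions is non-decreasing, then the first stochastically dominates the second.

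In this notation, the bound of [1, Theorem 3.1] is
$$B_{\rm TTP}=\mathbb E\prod_{j=1}^L\mathbb P(m_j-\mu,\;K-\operatorname{rank}\mathbf G_C).\tag{1}$$
It is exact for $L\le2$. Its derivation uses [1, Lemma 3.1], which asserts that $\Pr[\bigcap_jA_j]\ge\prod_j\mathbb P(m_j,K)$ for any fixed sets $U_j$.

**Example 2.1.** Take $K=2$ and $N=q+2$, and let the $U_j$ be all pairs of packets. The space $\mathbb F_q^2$ has only $q+1$ one-dimensional subspaces, so some pair of columns is dependent and $\Pr[\bigcap_jA_j]=0$. Lemmas 3.1 and 3.2 of [1] both give the positive lower bound $\mathbb P(2,2)^L$.

The example invalidates the proof in [1], but it does not refute the averaged inequality $P_L\ge B_{\rm TTP}$. We use neither statement.

## III. Proposed Theoretical Framework

### A. A Product-Form Bound

We begin with two users. Let
$$\kappa_{ij}=\frac{P_2(\epsilon_i,\epsilon_j)}{P(\epsilon_i)P(\epsilon_j)},$$
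where $P_2$ is the delivery probability of a two-user network. In particular, $\kappa_{jj}$ refers to two distinct users with the same PER.

**Lemma 3.1.**

(i) Let $m,m'\ge K$. Suppose that uniform $K\times m$ and $K\times m'$ matrices share $\mu$ columns and are otherwise independent. The probability that both have rank $K$ is
$$\mathbb P(m,K)\mathbb P(m',K)\sum_{a=0}^K\phi_a,\qquad \phi_a={K\brack a}\frac{q^{a(a-1)}(\mu)_a}{(m)_a(m')_a}.\tag{2}$$
Moreover, $\phi_0=1$, every $\phi_a$ is non-negative, and $\sum_{a\ge1}\phi_a\le3\phi_1$.

(ii) The quantity $\kappa_{ij}$ is non-decreasing in each of the two PERs.

*Proof.* See Appendix A. ∎

**Theorem 3.1.** Let $\zeta=P(\epsilon_1)/(\gamma\,T_1(N,K))$. For all parameters,
$$P_L\ge B_{\rm prod}:=\gamma^{1-L}P_{\rm ind}\exp\left(\sum_{j=2}^L\left[\gamma\kappa_{1j}-1-\frac{\gamma\kappa_{jj}-1}{2\zeta}\right]\right).\tag{3}$$
If $L\ge2$ and $\zeta\ge1/2$, then, with $\theta=1-1/(2\zeta)$,
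$$B_{\rm prod}\ge\gamma^{1-L}P_{\rm ind}\qquad\text{and}\qquad B_{\rm prod}\ge\kappa_{12}^{\theta}P_{\rm ind}.\tag{4}$$
The condition $\zeta\ge1/2$ holds whenever $q\ge3$ or $P(\epsilon_1)\ge1/2$.

*Proof.* Let $\tilde{\mathbb E}$ denote expectation given $\operatorname{rank}\mathbf G=K$. Put
$$R_j=\Pr[A_j\mid\mathbf G,\ m_j\ge K],\qquad Y_j=\frac{R_j}{\tilde{\mathbb E}R_j}=\frac{\gamma\Pr[A_j\mid \mathbf G]}{P(\epsilon_j)}.$$
Then $\tilde{\mathbb E}R_1=\zeta$. The users are independent given $\mathbf G$, so
$$\tilde{\mathbb E}[Y_iY_j]=\gamma\kappa_{ij},\qquad P_L=\gamma^{1-L}P_{\rm ind}\,\tilde{\mathbb E}\prod_jY_j.$$

For a fixed full-rank $\mathbf G$, the fraction of $m$-sets of columns that span is non-decreasing in $m$, and equals 1 at $m=N$. By the likelihood ratio criterion, the law of $m_j$ given $m_j\ge K$ dominates that of $m_1$ given $m_1\ge K$. Hence $0<R_1\le R_j\le1$. Since also $R_j\le Y_j$,
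$$Y_1\le\min(Y_j,1)/\zeta.$$

For every $y>0$,
$$\ln y\ge y-1-\frac{(y-1)^2}{2\min(y,1)}.$$
For $y\ge1$ this is Taylor's bound, and for $y<1$ it reads $\ln y\ge\sinh(\ln y)$. Taking $y=Y_j$ and multiplying by $Y_1$ gives
$$\tilde{\mathbb E}[Y_1\ln Y_j]\ge\gamma\kappa_{1j}-1-\frac{\gamma\kappa_{jj}-1}{2\zeta}.$$
Since $Y_1$ is a probability density, Jensen's inequality gives
$$\tilde{\mathbb E}\prod_jY_j\ge\exp\sum_{j\ge2}\tilde{\mathbb E}[Y_1\ln Y_j].$$
This proves (3).

The number $\gamma\kappa_{jj}-1$ is a variance, and Lemma 3.1(ii) shows that it is at most $\gamma\kappa_{1j}-1$. If $\zeta\ge1/2$, the $j$-th bracket in (3) is therefore at least $\theta(\gamma\kappa_{1j}-1)\ge0$. This gives the first part of (4). The second follows from
$$\ln(B_{\rm prod}/P_{\rm ind})\ge-\ln\gamma+\theta\ln(\gamma\kappa_{12})\ge\theta\ln\kappa_{12}.$$
Finally, $\zeta\ge P(\epsilon_1)$ and $\zeta\ge\mathbb P(K,K)\ge1-1/(q-1)$. ∎

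### B. Comparison with the Existing Bound

We now bound (1) from above. Let $\mathbb E^*$ denote expectation when the $U_j$ are independent and each has its law conditional on $A_j$. Put
$$z_k(w)=\frac1{\mathbb P(m_k,\min(w,K))}.$$
For $m_k\ge K$ we have $1\le z_k(w)\le1/\mathbb P(m_k,K)<4$.

**Lemma 3.2.** For all parameters,
$$\frac{B_{\rm TTP}}{P_{\rm ind}}-1\le3\sum_{i<j}\Gamma_{ij},\qquad \Gamma_{ij}=\mathbb E^*\left[\frac{M(q^\mu-1)}{(q^{m_i}-1)(q^{m_j}-1)}\prod_{k\ne i,j}z_k(\mu)\right].$$

*Proof.* The terms of (1) in which some $m_j<K$ vanish. Hence $B_{\rm TTP}/P_{\rm ind}=\mathbb E^*\mathbb E_{\mathbf G}\prod_jX_j$, where $\mathbf G$ is uniform and
$$X_j=\frac{\mathbb P(m_j-\mu,K-\operatorname{rank}\mathbf G_C)}{\mathbb P(m_j,K)}.$$

Fix the sets $U_j$. Each $X_j$ has mean 1, is a non-decreasing function of $\operatorname{rank}\mathbf G_C$, and is at most $z_j(\mu)$. For each $j$, the variable
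$$\sum_{i<j}X_i\prod_{k\ne i,j}z_k(\mu)-\prod_{i<j}X_i$$
is then also non-decreasing in this rank, so its covariance with $X_j$ is non-negative. By telescoping,
$$\mathbb E_{\mathbf G}\prod_jX_j-1=\sum_j\operatorname{Cov}\Big(\prod_{i<j}X_i,\,X_j\Big)\le\sum_{i<j}\operatorname{Cov}(X_i,X_j)\prod_{k\ne i,j}z_k(\mu).$$
Conditioning on the shared columns in Lemma 3.1(i) shows that $\mathbb E_{\mathbf G}[X_iX_j]=\sum_a\phi_a$, with $(m,m')=(m_i,m_j)$. Thus $\operatorname{Cov}(X_i,X_j)\le3\phi_1$, and the lemma follows. ∎

**Theorem 3.2.** Fix $q$ and $\alpha\in(0,1/2]$. There are $N_0$ and $c>0$, depending only on $q$ and $\alpha$, with the following property. Suppose that $N\ge N_0$, $L\ge3$, all PERs lie in $[\alpha,1-\alpha]$, and $K\le N(1-\epsilon_1)$. Then $B_{\rm prod}>P_{\rm ind}$ and
$$B_{\rm TTP}-P_{\rm ind}\le e^{-cN}(B_{\rm prod}-P_{\rm ind}).$$
In particular,
$$B_{\rm TTP}<B_{\rm prod}\le P_L.$$

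*Proof.* All estimates for large $N$ below are uniform in $K$, $L$ and the PERs.

*Step 1: the gain of $B_{\rm prod}$.* Since $K\le Np_j$, the Berry–Esseen theorem gives $\Pr[m_j\ge K+2]\ge1/2-o(1)$ and $\Pr[m_j\in\{K,K+1\}]=o(1)$. Also $\mathbb P(m,K)\ge3/4$ for $m\ge K+2$. For large $N$, we therefore have $P(\epsilon_j)\ge1/3$ for all $j$, and $\zeta\ge2/3$.

It follows that $\theta\ge1/4$ and $\kappa_{12}\le3$. The term $\phi_1$ in (2) shows that $\kappa_{12}>1$. By (4),
$$\frac{B_{\rm prod}}{P_{\rm ind}}-1\ge\frac{\ln\kappa_{12}}4\ge\frac{\kappa_{12}-1}{12}>0.\tag{5}$$

*Step 2: the effect of one further user.* Let $J$ be a set of $w\ge1$ packets, and put $\vartheta=1-\alpha/2$. For large $N$,
$$\mathbb E^*\frac{\mathbf 1[J\subseteq U_k]}{\mathbb P(m_k,K)}\le3(1-\alpha)^w,\qquad \mathbb E^*\big[\mathbf 1[J\subseteq U_k]z_k(w)\big]\le\vartheta^w.\tag{6}$$
The first inequality holds because its left side is at most $p_k^w/P(\epsilon_k)$. It implies the second for all $w$ above a constant depending on $\alpha$.

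For each of the finitely many remaining $w$, the second expectation is at most $\mathbb E^*[(m_k/N)^wz_k(w)]$. Conditioning on $A_k$ multiplies probabilities by at most 3, so $m_k/N-p_k\to0$ in probability. The variable $z_k(w)$ is bounded and tends to 1 as $m_k\to\infty$. The expectation is thus at most $(1-\alpha)^w+o(1)$, which proves (6).

*Step 3: summing over the users.* Fix $i<j$. For $|J|=w\ge1$, put
$$h_j(w)=\mathbb E^*\frac{\mathbf 1[J\subseteq U_j]}{q^{m_j}-1},\qquad v_w=M\binom Nw(q-1)^wh_i(w)h_j(w).$$
The sum $\sum_wv_w$ is the contribution of $\phi_1$ to $\kappa_{ij}$. By Lemma 3.1,
$$\sum_wv_w\le\kappa_{ij}-1\le\kappa_{12}-1.\tag{7}$$

We estimate $\Gamma_{ij}$ in two ways. The identity $q^\mu-1=\sum_{\emptyset\ne J\subseteq C}(q-1)^{|J|}$, the bound $z_k(\mu)\le1/\mathbb P(m_k,K)$ and the first part of (6) give
$$\Gamma_{ij}\le\sum_wv_w\big(3(1-\alpha)^w\big)^{L-2}.$$
Alternatively, the term $J=C$ alone shows that
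$$(q^\mu-1)\prod_{k\ne i,j}z_k(\mu)\le\sum_{\emptyset\ne J\subseteq C}(2(q-1))^{|J|}\prod_{k\ne i,j}z_k(|J|).$$
The second part of (6) then gives
$$\Gamma_{ij}\le\sum_wv_w(2\vartheta^{L-2})^w.$$

Use the second estimate when $2\vartheta^{L-2}\le1/2$. In that case $(2\vartheta^{L-2})^w\le4\vartheta^{L-2}(1-\alpha)^w$, and $L^2\vartheta^{L-2}$ is bounded. Use the first estimate for the finitely many other $L\ge3$. In both cases,
$$\binom L2\Gamma_{ij}\le c_\alpha\sum_wv_w(1-\alpha)^w,\tag{8}$$
where $c_\alpha$ depends only on $\alpha$.

*Step 4: the weights favour large $w$.* Let $g(m)=\mathbb P(m,K)/(q^m-1)=q^{-m}\mathbb P(m-1,K-1)$. Then
$$h_j(w)=\frac{\mathbb E[\mathbf 1[J\subseteq U_j]\,g(m_j)]}{P(\epsilon_j)},\qquad g(m)\le q\,g(m+1).$$
Splitting according to whether one further packet is received gives, for $w<N$,
$$h_j(w)\le(1+q\epsilon_j/p_j)\,h_j(w+1)\le(q/\alpha)\,h_j(w+1).$$
With $\beta=(q-1)\alpha^2/q^2$, it follows that $v_{w+1}/v_w\ge\beta(N-w)/(w+1)$. By the likelihood ratio criterion, the normalised weights dominate $\mathrm{Bin}(N,\beta/(1+\beta))$.

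Combining this with Lemma 3.2, (7) and (8), we obtain
$$\frac{B_{\rm TTP}}{P_{\rm ind}}-1\le3c_\alpha(\kappa_{12}-1)\left(1-\frac{\alpha\beta}{1+\beta}\right)^N.$$
Comparison with (5) completes the proof. ∎

**Remark 3.1.** In its range, Theorem 3.2 also supplies a valid proof of the inequality $P_L\ge B_{\rm TTP}$.

### C. Bounds with a Guaranteed Error

We next derive bounds that can be compared with $P_L$ itself, with no restriction on the parameters. Choose a generator of each of the $M$ one-dimensional subspaces of $\mathbb F_q^K$, and call these vectors *points*. A point $x$ is *bad* if $x\mathbf G$ vanishes on some $U_j$. Delivery succeeds exactly when the set $Z$ of bad points is empty.

The plan is to treat the user with the fewest packets exactly, and to apply inclusion–exclusion, truncated by dimension, to $Z$.

**Lemma 3.3.** For any set $Z$ of points and any $t\ge1$, let
$$\chi_t(Z)=\sum_{\dim W\le t}\ \sum_{W'\le W}\tau_{\dim W-\dim W'}\,\mathbf 1[W'\cap Z=\emptyset],$$
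where $W$ and $W'$ range over subspaces of $\mathbb F_q^K$. Then $(-1)^t(\chi_t(Z)-\mathbf 1[Z=\emptyset])$ lies between 0 and the number of linearly independent $(t+1)$-subsets of $Z$.

*Proof.* Let $\nu(W)$ be the sum of $(-1)^{|I|}$ over the sets $I\subseteq Z$ with span $W$. Then $\sum_{W'\le W}\nu(W')=\mathbf 1[W\cap Z=\emptyset]$. Möbius inversion gives
$$\chi_t(Z)=\sum_{I\subseteq Z,\ \dim\langle I\rangle\le t}(-1)^{|I|}.$$
This equals 1 if $Z=\emptyset$. Otherwise, fix $x\in Z$ and cancel each $I\not\ni x$ against $I\cup\{x\}$ whenever both occur. What remains is
$$\chi_t(Z)=\sum_{\dim W=t,\ x\notin W}\nu(W).$$

We claim that, for any finite family of vectors in a $d$-dimensional space, the sum of $(-1)^{|I|-d}$ over spanning subfamilies $I$ lies between 0 and the number of bases in the family. The claim is clear for the empty family. If the family contains a zero vector, the sum vanishes. Otherwise, choose a member $v$. Both quantities are the sum of their values for the family without $v$ and for the image of that family modulo $v$. The claim follows by induction.

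Thus $(-1)^t\nu(W)$ lies between 0 and the number of bases of $W$ in $Z$. Adding $x$ to these bases produces distinct independent $(t+1)$-sets. ∎

Let $S_i(m)$ be the probability that, for every $j$, we have $m_j\ge m$ and the first $i$ rows of $\mathbf G_{U_j}$ are independent. Put $\Delta_i(m)=S_i(m)-S_i(m+1)$. For $1\le t\le K$, define
$$B_t=\sum_{m=K}^N\ \sum_{0\le i\le a\le t}\tau_{a-i}{K\brack a}{a\brack i}\,\mathbb P(m-i,K-i)\,\Delta_i(m).\tag{9}$$
The first of these is
$$B_1=\sum_{m=K}^N\Big[M\,\mathbb P(m-1,K-1)\Delta_1(m)-(M-1)\,\mathbb P(m,K)\Delta_0(m)\Big].\tag{10}$$
Here $S_0(m)=\prod_jT_j(N,m)$. Conditioning on the weight of the first row of $\mathbf G$ gives, with $0^0=1$,
$$S_1(m)=q^{-N}\sum_{w=0}^N\binom Nw(q-1)^w\prod_j\big[T_j(N,m)-\epsilon_j^wT_j(N-w,m)\big].\tag{11}$$

To control the error, let $D$ be the event that all $m_j\ge K$. Let $*$ be the first user with the fewest packets. Let $V_j\subseteq\mathbb F_q^N$ consist of the words vanishing on $U_j$, and put $V=\bigcup_jV_j$. Give each word mass $Mq^{-N}$, and write $\sigma$ for the resulting measure. Define
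$$\xi=\sigma(V\setminus V_*),\qquad \lambda=\mathbb E[\sigma(V)\mid D]=M\left(1-\frac{S_1(K)}{S_0(K)}\right).$$

We use Reimer's inequality [11], which states that $\Pr[E\,\square\,F]\le\Pr[E]\Pr[F]$ for any events in a finite product probability space. Here $E\,\square\,F$ is the event that two disjoint sets of coordinates force $E$ and $F$, respectively.

**Lemma 3.4.** Let ${n\brace k}$ denote the number of partitions of an $n$-set into $k$ blocks. For $n\ge2$,
$$\mathbb E[\xi^n\mid D]\le\sum_{k=2}^n{n\brace k}\lambda^k.$$
Moreover, $P_L\le2/(2+\lambda)$.

*Proof.* Partition $V$ into sets $V_j'\subseteq V_j$ with $V_*'=V_*$, and put $\sigma_j=\sigma(V_j')$. On $D$ we have $\sigma_j\le\sigma_*=Mq^{-m_*}\le1$. Let $Q_k$ be the sum of $\sigma_{j_1}\cdots\sigma_{j_k}$ over ordered $k$-tuples of distinct users.

Take independent uniform words $c_1,\dots,c_k$. Then $Q_k/M^k$ is at most the probability that there are distinct users $j_1,\dots,j_k$ with $c_l\in V_{j_l}$ for all $l$. Given $D$, the sets $U_j$ remain independent. For fixed words, repeated use of Reimer's inequality bounds the conditional probability of this event by $\prod_l\Pr[c_l\in V\mid D]$. Averaging over the words gives
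$$\mathbb E[Q_k\mid D]\le\lambda^k.\tag{12}$$

Now expand $\xi^n=(\sum_{j\ne*}\sigma_j)^n$, and group the terms by which of the $n$ indices coincide. A partition with $k\ge2$ blocks contributes at most the part of $Q_k$ that does not involve $*$. The one-block partition contributes $\sum_{j\ne*}\sigma_j^n\le\sum_{j\ne*}\sigma_j\sigma_*$, which is at most the part of $Q_2$ that does involve $*$. Hence, on $D$,
$$\xi^n\le\sum_{k=2}^n{n\brace k}Q_k.\tag{13}$$
Together with (12), this proves the first claim.

For distinct points $x$, the words $x\mathbf G$ are uniform and pairwise independent. Also $\sigma(V)^2\le Q_2+\sigma(V)$ on $D$. Therefore
$$\mathbb E[\,|Z|\mid D]=\lambda,\qquad\mathbb E[\,|Z|^2\mid D]\le2\lambda+\lambda^2.$$
The Cauchy–Schwarz inequality gives $\Pr[Z\ne\emptyset\mid D]\ge\lambda/(2+\lambda)$. Delivery requires $D$, so the second claim follows. ∎

**Theorem 3.3.** For all parameters and $1\le t\le K$,
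$$0\le(-1)^t(B_t-P_L)\le\frac1{(t+1)!}\sum_{k=2}^{t+1}{t+1\brace k}\lambda^k,\tag{14}$$
and $B_K=P_L$. In particular,
$$0\le P_L-B_1\le\frac{\lambda^2}2\le2\left(\frac{1-P_L}{P_L}\right)^2\tag{15}$$
and
$$0\le P_L-\max(B_1,0)\le5(1-P_L)^2.\tag{16}$$

*Proof.* Fix sets $U_j$ with $m_*=m\ge K$, and a subspace $W'$ of dimension $i$. The law of $\mathbf G$ is invariant under a change of basis of $\mathbb F_q^K$. To compute $\Pr[A_*,\,W'\cap Z=\emptyset]$, we may therefore take $W'$ to be spanned by the first $i$ unit vectors.

Then $W'\cap Z=\emptyset$ says that the first $i$ rows of every $\mathbf G_{U_j}$ are independent. Given such rows, $A_*$ has probability $\mathbb P(m-i,K-i)$. Averaging over the sets $U_j$ and counting the pairs $W'\le W$, we obtain
$$B_t=\mathbb E[\mathbf 1_{A_*}\chi_t(Z)].$$
We also have $P_L=\mathbb E[\mathbf 1_{A_*}\mathbf 1[Z=\emptyset]]$. Lemma 3.3 now gives the sign in (14). It also gives $B_K=P_L$, because there are no independent $(K+1)$-sets.

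On $A_*$, every bad point $x$ satisfies $x\mathbf G\in V\setminus V_*$. Linearly independent points have independent uniform images under $\mathbf G$. Lemma 3.3 thus yields
$$|B_t-P_L|\le\binom M{t+1}\mathbb E\big[\mathbf 1_D(\xi/M)^{t+1}\big]\le\frac{\mathbb E[\mathbf 1_D\,\xi^{t+1}]}{(t+1)!}.\tag{17}$$
Lemma 3.4 gives (14) and (15).

If $P_L^2\ge2/5$, then (16) follows from (15). Otherwise $P_L<0.633$, and the error in (16) is at most $P_L\le5(1-P_L)^2$. ∎

### D. Computational Complexity Consideration

Averaging (2) over the hypergeometric law of $\mu$, for all $m$ and $m'$, takes $O(N^4)$ arithmetic operations. Each $\kappa_{ij}$ then takes $O(N^2)$. Hence $B_{\rm prod}$ costs $O(N^4+LN^2)$ operations and one exponential.

The tables $T_j$ follow from the recursion $T_j(n,m)=p_jT_j(n-1,m-1)+\epsilon_jT_j(n-1,m)$. By (10) and (11), both $B_1$ and $\lambda$ cost $O(LN^2)$ operations, for every $q$. For comparison, the optimised evaluation in [1] has an outer sum of $\binom{N-K+L}{L}$ terms.

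**Theorem 3.4.** Fix $q$ and $\delta\in(0,1]$. There is a deterministic algorithm which, for all $N$, $K$, $L$ and PERs, returns an interval that contains $P_L$ and has length at most $\delta(1-P_L)^2$. It uses $O(LN^d)$ arithmetic operations, where $d$ and the implied constant depend only on $q$ and $\delta$.

*Proof.* First compute $\lambda$. By Lemma 3.4, $1-P_L\ge\lambda/(2+\lambda)$.

If $\lambda\ge4/\delta$, return $[0,2/(2+\lambda)]$. Its length divided by $(1-P_L)^2$ is at most $2(2+\lambda)/\lambda^2\le\delta$.

Suppose that $\lambda<4/\delta$. Setting $z=2$ in $\sum_n{n\brace k}z^n/n!=(e^z-1)^k/k!$ shows that the right side of (14) is at most
$$2^{-t-1}\sum_{k\ge2}\frac{((e^2-1)\lambda)^k}{k!}\le11\lambda^2e^{7\lambda}2^{-t}\le11(2+\lambda)^2e^{7\lambda}2^{-t}(1-P_L)^2.$$
Hence (14) gives the required interval for some $t=O(1/\delta)$ depending only on $\delta$. If $K\le t$, use the exact value $B_K$ instead.

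It remains to compute $S_i(m)$ for $i\le\min(t,K)$. Let $n_v$ count the columns of $\mathbf G$ whose first $i$ entries equal $v\in\mathbb F_q^i$, and put $n(W)=\sum_{v\in W}n_v$. Given these counts, the probability that user $j$ receives at least $m$ packets, all with truncated columns in $W$, is $\epsilon_j^{N-n(W)}T_j(n(W),m)$. Möbius inversion gives
$$S_i(m)=q^{-iN}\sum_{(n_v)}\frac{N!}{\prod_vn_v!}\prod_{j=1}^L\ \sum_{W\le\mathbb F_q^i}\tau_{i-\dim W}\,\epsilon_j^{N-n(W)}T_j(n(W),m).$$
There are at most $(N+1)^{q^i-1}$ tuples $(n_v)$ with sum $N$, and at most $N$ values of $m$ are needed. The total cost is $O(LN^{q^t})$. ∎

## IV. Numerical Results

The following examples use only the inequalities above and involve no simulation. Put $x_j=\epsilon_j+p_j/q$, so that $\mathbb E\,q^{-m_j}=x_j^N$.

**Example 4.1 (improvement at short lengths).** Apply Lemma 3.2 with $z_k(\mu)\le1/\mathbb P(m_k,K)$ and $g(m)\le q^{-m}$. Returning to the original law of the $U_j$ gives
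$$B_{\rm TTP}-P_{\rm ind}\le3M\sum_{i<j}\mathbb E\,q^{\mu-m_i-m_j}\le3M\binom L2y^N,\qquad y=x_1x_2+\frac{q-1}{q^2}\prod_kp_k.$$
If $\zeta\ge1/2$, then (4) and $\gamma\le\exp(-Mq^{-N})$ give
$$B_{\rm prod}-P_{\rm ind}\ge(L-1)Mq^{-N}P_{\rm ind}.$$
Thus $B_{\rm prod}>B_{\rm TTP}$ whenever $L\ge3$, $\zeta\ge1/2$ and $P_{\rm ind}>\tfrac32L(qy)^N$.

For the binary ten-user network with PER $0.1$ considered in [1], we have $qy<0.78$ and $15\cdot0.78^{14}<1/2$. The improvement is therefore strict for every $K$ and every $N\ge14$ such that $P_{\rm ind}\ge1/2$.

**Example 4.2 (certified accuracy).** By (13), (17) and $\sigma_j\le Mq^{-m_j}$,
$$P_L-B_1\le M^2\sum_{i<j}(x_ix_j)^N.$$
Take $q=2$, $K=5$, $N=15$ and $L=10$, which is one of the settings in [1]. The error of $B_1$ is below $7.1\cdot10^{-4}$ at PER $0.1$, and below $5.5\cdot10^{-5}$ at PER $0.01$.

**Example 4.3 (worst case).** Fix $K$, $q$ and $N$. Give every user the PER $\epsilon=L^{-2/3}$, and let $L\to\infty$. The set $C$ is non-empty with probability at most $N(1-\epsilon)^L$. When it is empty, the product in (1) is at most $\gamma^L$. Hence $B_{\rm TTP}\to0$.

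The probability that some user loses two or more packets is at most $LN^2\epsilon^2\to0$. Outside that event, delivery succeeds if $x\mathbf G$ has weight at least two for every point $x$. Therefore
$$\liminf_{L\to\infty}P_L\ge1-M\big(1+N(q-1)\big)q^{-N}.$$
Taking $N$ large and using (15), we find that $B_1-B_{\rm TTP}$ can be arbitrarily close to 1, for every $K$ and $q$.

## V. Conclusions and Future Work

We have given two polynomial-time lower bounds on the probability of successful delivery under non-systematic RLNC. The product-form bound strictly improves that of [1] under the assumptions of Theorem 3.2. The bound $\max(B_1,0)$ has an error quadratic in the outage probability for all parameters.

We have not proved that the new bounds exceed $B_{\rm TTP}$ for every parameter choice with $L\ge3$. Nor do we know whether $P_L\ge B_{\rm TTP}$ always holds. The exponent in Theorem 3.4 grows rapidly as $\delta$ decreases, and a deterministic scheme polynomial in $1/\delta$ would be of interest. The systematic bound [1, Theorem 3.2] also relies on the lemma refuted in Example 2.1, and it is not treated here.

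## Appendix A: Proof of Lemma 3.1

(i) Regard the two matrices as submatrices $\mathbf G_U$ and $\mathbf G_{U'}$ of one uniform matrix. Möbius inversion on the left kernel gives
$$\mathbf 1[\operatorname{rank}\mathbf G_U=K]=\sum_{W\le\mathbb F_q^K}\tau_{\dim W}\,\mathbf 1[x\mathbf G_U=0\text{ for all }x\in W].$$
Take Fourier coefficients with respect to the additive characters of the matrix space, indexed by matrices $\mathbf F$. The indicator belonging to $W$ has coefficient $q^{-m\dim W}$ if the columns of $\mathbf F$ lie in $W$ and vanish outside $U$. Otherwise its coefficient is zero.

For $\mathbf F$ of rank $a$ supported on $U$, the $q$-binomial theorem shows that the full-rank indicator has coefficient
$$\sum_{b=0}^{K-a}{K-a\brack b}\tau_{a+b}\,q^{-m(a+b)}=\tau_a\,q^{-am}\,\mathbb P(m-a,K-a)=\frac{\tau_a\,\mathbb P(m,K)}{(m)_a}.$$
There are ${K\brack a}(\mu)_a$ matrices of rank $a$ supported on $U\cap U'$. Parseval's identity now gives (2).

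We have $\phi_a=0$ for $a>\mu$. For $1\le a<\min(\mu,K)$, the inequalities $\mu\le m$ and $K\le m'$ give
$$\frac{\phi_{a+1}}{\phi_a}=\frac{(q^{K-a}-1)\,q^{2a}\,(q^\mu-q^a)}{(q^{a+1}-1)(q^m-q^a)(q^{m'}-q^a)}\le\frac{q^a}{q^{a+1}-1}\le\frac23.$$
Hence $\sum_{a\ge1}\phi_a\le3\phi_1$.

(ii) Let $\kappa(m,m')$ be the average of $\sum_a\phi_a$ over independent uniform sets $U,U'\subseteq\{1,\dots,N\}$ of sizes $m$ and $m'$. We first show that it is non-increasing in $m$.

The ratio $(\mu)_a/(m)_a$ is the probability that a uniform $a\times m$ matrix of rank $a$, with columns indexed by $U$, vanishes outside $U'$. Let $w$ be its number of non-zero columns. Averaging over $U'$ gives
$$\mathbb E\,\frac{(\mu)_a}{(m)_a}=\mathbb E\left[\binom{m'}w\Big/\binom Nw\right],$$
and the quantity in brackets is non-increasing in $w$.

The law of $w$ is proportional to $\binom mwd_w$, where $d_w$ counts the $a\times w$ matrices of rank $a$ with no zero column. The ratio $\binom{m+1}w/\binom mw$ increases with $w$, so $w$ increases stochastically with $m$. Thus $\kappa(m,m')$ is non-increasing in $m$, and by symmetry in $m'$.

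Finally, $\kappa_{ij}=\sum_{m,m'}\omega_i(m)\omega_j(m')\kappa(m,m')$, where
$$\omega_j(m)=\Pr[m_j=m\mid A_j]\ \propto\ \binom Nmp_j^m\epsilon_j^{N-m}\,\mathbb P(m,K).$$
By the likelihood ratio criterion, $\omega_j$ decreases stochastically as $\epsilon_j$ grows. This proves (ii). ∎
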